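# A Short Proof of Duality for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the duality theorems of Martínez-Legaz and Sosa for equilibrium problems. The feasible set is convex, and the bifunction vanishes on the diagonal, is convex in its second argument and satisfies their interiority or continuity condition. A dual solution is obtained as the lower boundary of a maximal convex cone. Zorn's lemma is the only result invoked: no separation theorem, extension theorem or subdifferential calculus is needed. Lower semicontinuity and local convexity are not used either.

**Key words:** convex cones, duality, equilibrium problems, Fenchel conjugation

## 1. Introduction

We consider the equilibrium problem of Blum and Oettli [4],

$$\text{(EP): Find } x\in K \text{ such that } f(x,y)\geqslant 0\quad\text{for all } y\in K, \tag{1}$$

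under the following standing assumptions:

1. $X$ is a real topological vector space and $K\subset X$ is non-empty and convex.
2. The function $f:X\times X\to\mathbb R\cup\{\pm\infty\}$ satisfies, for each $x\in K$:

   P1: $f(x,x)=0$.

   P2: $f_x:=f(x,\cdot)$ is convex with values in $\mathbb R\cup\{+\infty\}$, and it is finite at some $y_x\in K$ which is an interior point of $K$ or a point of continuity of $f_x$.

Martínez-Legaz and Sosa [8] associated a dual optimization problem with (EP). Their main theorem characterizes the solutions of (EP) by an equation in the dual variable, and a companion theorem relates the dual value to approximate solutions. We prove both, as Theorems 3.1 and 3.2. In Ref. [8] it is assumed in addition that $X$ is non-trivial, Hausdorff and locally convex and that each $f_x$ is lower semicontinuous, so the original statements are covered in full. Related duality schemes appear in Refs. [2, 3, 7].

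The proofs in Ref. [8] quote the Pshenichnyi–Rockafellar theorem and the calculus of approximate subdifferentials [11, Theorems 2.9.1 and 2.8.3]. One can instead apply Fenchel's duality theorem [9] to $\inf_K f_x$, as Altangerel, Boţ and Wanka [1] did to construct gap functions. In both cases the difficulty lies in the quoted result. The usual proof of Fenchel's theorem passes from the Hahn–Banach theorem to a separation theorem, separates the interior of an epigraph from a hypograph, and then rules out a vertical hyperplane. The closest alternative we know is that of Simons [10, Theorems 4 and 7]. It proves an estimate for a continuous seminorm, builds a second sublinear functional from that seminorm, and then applies the Hahn–Banach theorem.

Our proof replaces these chains of results by one construction. We collect the inequalities that the dual variable must satisfy into a cone and enlarge it to a maximal one, whose lower boundary is the required functional. The two alternatives in P2 are handled together, and so are exact and approximate solutions. When the proofs of quoted results are counted, this is the shortest argument known to us.

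The simplification lies in this direct route, and its ingredients are classical. Lemma 2.2 is a case of Fenchel duality, and its sets $A$ and $U$ come from the perturbation approach; see [11, Theorem 2.7.1] and [10, Theorem 7]. Maximal convex sets omitting a point were studied by Hammer [5], and Kelley and Namioka [6, Section 3] prove the Hahn–Banach theorem by means of cones. The idea that an extremal sublinear functional is linear also underlies the proofs of that theorem by König and Simons, cited in [10, Lemma 3].

## 2. Preliminaries

Let $X^*$ be the space of continuous linear functionals on $X$. For $x\in K$ and $x^*\in X^*$ we write

$$f_x^*(x^*):=\sup_{y\in X}\{\langle x^*,y\rangle-f_x(y)\},\qquad i_K(x^*):=\inf_{z\in K}\langle x^*,z\rangle,$$

and we put $K^*:=\{x^*\in X^*: i_K(x^*)>-\infty\}$. A *convex cone* is a non-empty set closed under addition and under multiplication by scalars in $\mathbb R_+=[0,+\infty)$.

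**LEMMA 2.1.** *For $x\in K$ and $x^*\in X^*$, one has $i_K(x^*)\leqslant\langle x^*,x\rangle\leqslant f_x^*(x^*)$.*

*Proof.* Take $z=x$ and $y=x$ in the definitions and use P1. □

The next lemma carries the whole argument.

**LEMMA 2.2.** *Let $x\in K$ and $m\in\mathbb R$. Then $f_x\geqslant m$ on $K$ if and only if there exists $x^*\in K^*$ such that*

$$f_x^*(x^*)+m\leqslant i_K(x^*). \tag{2}$$

*Proof.* By Lemma 2.1, any $x^*\in X^*$ satisfying (2) lies in $K^*$. By the definitions, (2) is equivalent to

$$\langle x^*,y-z\rangle\leqslant f_x(y)-m\quad\text{for all } y\in X,\ z\in K. \tag{3}$$

Taking $y=z$ in (3) gives $f_x\geqslant m$ on $K$.

Conversely, suppose that $f_x\geqslant m$ on $K$. The set

$$A:=\{(y-z,r)\in X\times\mathbb R:\ y\in X,\ z\in K,\ r\geqslant f_x(y)-m\}$$

is non-empty and convex, and $(0,r)\in A$ implies $r\geqslant0$. Hence $\mathbb R_+A$ is a convex cone omitting $(0,-1)$. The union of a chain of such cones is another one, so by Zorn's lemma $A$ lies in a convex cone $P$ that is maximal among those omitting $(0,-1)$. Define

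$$\ell(v):=\inf\{r:(v,r)\in P\}\qquad(v\in X).$$

Since $A\subset P$, we have $\ell(y-z)\leqslant f_x(y)-m$ for all $y\in X$ and $z\in K$. This is (3), so it remains to show that $\ell\in X^*$.

*The function $\ell$ is finite and sublinear.* Under either alternative in P2, the set

$$U:=\{y\in X: f_x(y)\leqslant f_x(y_x)+1\}-K$$

is a neighbourhood of $0$, because both terms of the difference contain $y_x$ and one of them is a neighbourhood of $y_x$. On $U$ we have $\ell\leqslant f_x(y_x)+1-m$. As $P$ is a cone, $\ell(tv)=t\ell(v)$ for $t>0$, and therefore $\ell<+\infty$ everywhere. From $P+P\subset P$ we get

$$\ell(v+w)\leqslant\ell(v)+\ell(w), \tag{4}$$

and from $(0,-1)\notin P$ we get $\ell(0)=0$. Thus $0\leqslant\ell(v)+\ell(-v)$, and $\ell$ is finite.

*The function $\ell$ is linear and continuous.* Let $r<\ell(v)$, so that $(v,r)\notin P$. By maximality, the larger convex cone $P+\mathbb R_+(v,r)$ contains $(0,-1)$. Hence $(0,-1)-t(v,r)\in P$ for some $t$, necessarily positive. Dividing by $t$ gives $(-v,-r-1/t)\in P$, so $\ell(-v)<-r$. Letting $r\uparrow\ell(v)$, we obtain $\ell(-v)\leqslant-\ell(v)$, and so $\ell$ is odd. Replacing $v,w$ by $-v,-w$ now reverses (4), so $\ell$ is linear. Being bounded on $U\cap(-U)$, it is continuous. □

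## 3. The Dual Problem

The dual of (EP) introduced in Ref. [8] is

$$\text{(D): maximize } g(x^*):=i_K(x^*)-\inf_{x\in K}f_x^*(x^*)\quad\text{over } x^*\in K^*. \tag{5}$$

By Lemma 2.1, $g$ is well defined, with values in $[-\infty,0]$.

**THEOREM 3.1.** *Under the assumptions of Section 1, the following are equivalent for $\bar x\in K$:*

1. *$\bar x$ solves (EP).*
2. *$f_{\bar x}^*(x^*)=i_K(x^*)$ for some $x^*\in K^*$.*

*Every such $x^*$ solves (D) and satisfies $g(x^*)=0$. In particular, if (EP) is solvable, then (D) attains its optimal value, which is $0$.*

*Proof.* Apply Lemma 2.2 with $m=0$. By Lemma 2.1, inequality (2) can then hold only as an equality, which proves the equivalence. For $x^*$ as in statement 2,

$$0\geqslant g(x^*)\geqslant i_K(x^*)-f_{\bar x}^*(x^*)=0.\qquad\square$$

The same lemma handles approximate solutions. For $\epsilon>0$, a point $x\in K$ is an *$\epsilon$-solution* of (EP) if $f_x\geqslant-\epsilon$ on $K$.

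**THEOREM 3.2.** *Under the assumptions of Section 1,*

$$\sup_{x^*\in K^*}g(x^*)=\sup_{x\in K}\,\inf_{y\in K}f(x,y). \tag{6}$$

*In particular, (D) has optimal value $0$ if and only if (EP) has an $\epsilon$-solution for every $\epsilon>0$.*

*Proof.* Let $m\in\mathbb R$. If $m$ is less than the right-hand side of (6), then $f_x\geqslant m$ on $K$ for some $x\in K$, and Lemma 2.2 gives $x^*\in K^*$ with $g(x^*)\geqslant m$. If $m$ is less than the left-hand side, then (2) holds for some $x^*\in K^*$ and $x\in K$, so $f_x\geqslant m$ on $K$. This proves (6). The common value is non-positive, and the right-hand side equals $0$ exactly when $\epsilon$-solutions exist for every $\epsilon>0$. □

We close with an example showing what any proof of Theorem 3.1 must contain. Let $p:X\to\mathbb R$ be continuous and sublinear, fix $a\in X$, and take $K:=\{a\}$ and $f(x,y):=p(y)-p(x)$. Then P1 and P2 hold and $a$ solves (EP), so Theorem 3.1 gives $x^*\in X^*$ with

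$$\sup_{y\in X}\{\langle x^*,y\rangle-p(y)\}=\langle x^*,a\rangle-p(a).$$

This supremum is finite, and so it is $0$ by positive homogeneity. Thus $x^*\leqslant p$ and $\langle x^*,a\rangle=p(a)$, which is the support form of the Hahn–Banach theorem. Every proof of Theorem 3.1 must therefore quote or establish a result at least this strong. Here the maximality argument in Lemma 2.2 does that work and produces the dual solution in the same step.

## References

1. Altangerel, L., Boţ, R.I. and Wanka, G. (2006), On gap functions for equilibrium problems via Fenchel duality, *Pac. J. Optim.* 2, 667–678.
2. Bianchi, M. and Pini, R. (2023), A note on Fenchel duality for equilibrium problems, *Minimax Theory Appl.* 8, 409–422.
3. Bigi, G., Castellani, M. and Kassay, G. (2008), A dual view of equilibrium problems, *J. Math. Anal. Appl.* 342, 17–26.
4. Blum, E. and Oettli, W. (1994), From optimization and variational inequalities to equilibrium problems, *Math. Student* 63, 123–145.
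5. Hammer, P.C. (1955), Maximal convex sets, *Duke Math. J.* 22, 103–106.
6. Kelley, J.L. and Namioka, I. (1963), *Linear Topological Spaces*, Van Nostrand, Princeton, NJ.
7. Lalitha, C.S. (2010), A note on duality of generalized equilibrium problem, *Optim. Lett.* 4, 57–66.
8. Martínez-Legaz, J.E. and Sosa, W. (2006), Duality for equilibrium problems, *J. Global Optim.* 35, 311–319.
9. Rockafellar, R.T. (1966), Extension of Fenchel's duality theorem for convex functions, *Duke Math. J.* 33, 81–89.
10. Simons, S. (2011), The asymmetric sandwich theorem, arXiv:1108.5604.
11. Zălinescu, C. (2002), *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ.
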